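# Identifying and Estimating Perceived Returns When No Instrument Is Known to Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

I show that the dollar distribution of perceived returns to a binary investment can be identified without any price variation that agents perceive correctly. Each agent may ignore, discount or exaggerate each price shock, and these errors may depend arbitrarily on one another and on tastes. Agents know the status quo and the formula that turns shocks into a price, and the researcher observes a non-price shifter with large support. The scale of perceived returns is then identified in every regular population if and only if the formula has a nonzero cross-partial derivative at the status quo. This holds whenever a list price is multiplied by a tax or aid rate. The scale is obtained from a root of the Laplace transform of a difference-in-differences in choice probabilities. With two binary instruments, the same root gives bounds that cannot be improved in the worst case. How well agents know an instrument thus becomes a quantity that can be estimated.

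## 1. Introduction

In this paper I determine when choices reveal perceived returns in dollars even though agents misperceive every source of price variation. Harris (2021) obtains the dollar scale from two assumptions. Agents know the identity that relates prices to returns, and some instrument moves perceived prices by exactly as much as it moves actual prices. His simulations show that the second assumption matters: an exogenous but poorly publicized instrument does no better than no instrument at all. If agents perceive half of a shock, a researcher who treats it as known doubles every perceived return.

The difficulty appears to be fundamental, because attention and price sensitivity enter choices as a product. Lu and Wang (2026) make this point for demand elasticities. I show that it is a consequence of modeling the price as a *sum* of its determinants. Many prices are not sums. Net tuition is list tuition times one minus an aid rate, fuel cost is a fuel price times fuel use, and a loan payment is a principal times a function of the interest rate.

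Two small shocks to such a price interact in choice probabilities for two reasons. They compound in the price formula, and they move agents along a curved demand function. For each agent, both effects are proportional to the product of the two shocks as she perceives them. If choice probabilities are weighted exponentially in a non-price shifter, the two effects cancel at one particular exponent. That exponent is the same for every agent, whatever her attention and tastes. It therefore survives aggregation, and it equals the dollar scale times a constant given by the formula.

Theorem 2, the main result, shows that a nonzero cross-partial at the status quo is both sufficient and necessary for identification in all regular populations. Theorem 1 treats two binary instruments. If they are 10 percent shocks to the two factors of a price, and nobody overreacts, it places the scale in an interval whose endpoints differ by 21 percent, however little attention the shocks receive.

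Earlier work fixes the scale in other ways. Chetty, Looney and Kroft (2009), Taubinsky and Rees-Jones (2018) and Morrison and Taubinsky (2019) measure attention to taxes relative to a posted price that is taken to be fully perceived. Dickstein and Morales (2018), Gualdani and Sinha (2020) and Reynaert, Xu and Zhao (2025) allow for unknown information but require rational or Bayesian expectations. The closest papers in method are Abaluck and Adams-Prassl (2021) and Abaluck and Compiani (2020), who separate preferences from information using derivatives of demand across alternatives. They rely on models of consideration or search in which an agent who examines a good sees it correctly. Here there is one investment, tastes are nonparametric, and no agent need perceive any shock correctly.

Several ingredients are borrowed. The shifter is a special regressor in the sense of Lewbel (2000), though its dollar value is unknown. Perceptions anchored at a default follow Gabaix (2014). For a single decision maker, it is an old idea in measurement theory that a known multiplicative rule restricts subjective scales (Krantz et al., 1971; Anderson, 1981). Townsend and Nozawa (1995) use double differences of distribution functions to distinguish models of response times. To my knowledge, the root that identifies the scale under unrestricted heterogeneity is new, as are the converse results.

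Section 2 sets out the model. Section 3 gives the identification and estimation results. Section 4 works through examples, and Section 5 concludes. Proofs are in the appendices.

## 2. Model

As in Harris (2021), agent $i$ invests, $S_i=1$, if and only if her perceived return

$$\tilde\pi_i=X_i\beta-\widetilde{Price}_i+\tilde\epsilon_i$$

is nonnegative. The scalar $X_i$ is a non-price shifter, such as proximity to a college. Its unknown dollar value $\beta>0$ is the *scale*. I condition throughout on any other covariates.

Actual and perceived prices are

$$Price_i=g(Z_i)+u_i,\qquad \widetilde{Price}_i=g\big(A_i(Z_i)\big)+u_i+\nu_i,$$

where

$$A_i(z)=\big(A_{i1}(z_1),\dots,A_{iK}(z_K)\big).$$

The $K\ge2$ instruments take values in $\mathcal Z=\mathcal Z_1\times\dots\times\mathcal Z_K$. They are measured as departures from a status quo, so that $0\in\mathcal Z_k\subset[0,\infty)$. The unobserved function $A_{ik}$ gives agent $i$'s perception of shock $k$. It depends on that shock alone, and it need not be linear or continuous. Harris's known instruments are the case in which $g$ is linear and $A_i(z)=z$.

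The formula $g$ is known to agents and to the researcher. It is defined on a compact box $\mathcal D$ that contains $\mathcal Z$ and has $0$ in its interior. It is continuous, and in each argument it is either strictly increasing throughout $\mathcal D$ or strictly decreasing throughout $\mathcal D$.

Write $\eta_i=\tilde\epsilon_i-u_i-\nu_i$. A *population* is a value of $\beta$ together with a joint distribution of $(\eta_i,A_i)$. The residual price $u_i$ may be endogenous, the additive misperception $\nu_i$ may be biased, and the dependence among $\eta_i,A_{i1},\dots,A_{iK}$ is unrestricted.

**Assumption 1 (Exogeneity).** $(X_i,Z_i)$ is independent of $(\eta_i,A_i)$.

**Assumption 2 (Direction).** $A_i(z)\in\mathcal D$ and $A_{ik}(z_k)\ge A_{ik}(0)$ for all $z\in\mathcal Z$ and all $k$.

**Assumption 3 (Support).** The researcher knows $q(x,z)=\Pr(S_i=1\mid X_i=x,Z_i=z)$ for every $x\in\mathbb R$ and $z\in\mathcal Z$.

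**Assumption 4 (Known status quo).** $A_{ik}(0)=0$ and $A_{ik}(z_k)\le Cz_k$, for some finite constant $C$ that the researcher need not know.

An agent invests when $X_i$ reaches her threshold $T_i(z)=[g(A_i(z))-\eta_i]/\beta$. Hence

$$q(x,z)=\Pr\big(T_i(z)\le x\big),\qquad \tilde\pi_i=\beta\big(X_i-T_i(Z_i)\big).\tag{1}$$

The data give the distribution of perceived returns in units of $X_i$. What remains is to find $\beta$.

## 3. Empirical Strategy

Fix two instruments $j\ne k$ and shock sizes $z_j,z_k>0$, and hold the other instruments at zero. Define

$$\Delta q(x)=q(x,z_j,z_k)-q(x,z_j,0)-q(x,0,z_k)+q(x,0,0),$$

$$\Lambda(t)=\int_{-\infty}^{\infty}e^{-tx}\,\Delta q(x)\,dx.\tag{2}$$

I consider $\Lambda$ on the set $\mathcal T=\{t:\mathbb E[e^{-tT_i(0)}]<\infty\}$, which contains zero and is determined by $q$. A *root* is a point $t^*\in\mathcal T$ with $\Lambda(t^*)=0$.

### 3.1 Identification with Binary, Unknown Instruments

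Agent $i$ perceives the four cells of the design as the corners of the rectangle

$$R_i=[A_{ij}(0),A_{ij}(z_j)]\times[A_{ik}(0),A_{ik}(z_k)],$$

with each other coordinate $l$ held at $A_{il}(0)$. She *notices both shocks* if $R_i$ has positive area. The pair of shocks is *relevant* if a positive share of agents notice both.

Let $R$ be a rectangle of positive area, and let $y_{00},y_{10},y_{01},y_{11}$ be the values of $g$ at its corners. Its *interaction index* $r(R)$ is the nonzero solution of

$$e^{-ry_{11}}+e^{-ry_{00}}=e^{-ry_{10}}+e^{-ry_{01}},\tag{3}$$

or zero if there is none. Lemma 1 shows that this is well defined. When $g$ is smooth, $r(R)$ lies between the smallest and largest values on $R$ of

$$\iota_{jk}=\frac{g_{jk}}{g_j\,g_k},$$

where subscripts on $g$ denote partial derivatives.

**Theorem 1.** *Let Assumptions 1–3 hold and let the pair be relevant. Suppose that $r(R_i)\in[r_L,r_U]$ for all agents who notice both shocks.*

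*(a) Every root satisfies $\beta r_L\le t^*\le\beta r_U$.*

*(b) A root exists if $\mathbb E[e^{s\eta_i}]<\infty$ at $s=r_L$ and at $s=r_U$.*

*(c) Conversely, let $R,\bar R\subset\mathcal D$ be rectangles of positive area with lower corner at the origin, and let $\beta,\bar\beta>0$ satisfy $\beta r(R)=\bar\beta r(\bar R)$. There are two populations, with scales $\beta$ and $\bar\beta$, that generate the same $q$ in all four cells. Both satisfy Assumptions 1, 2 and 4, have bounded $\eta_i$, and make the pair relevant. Agents who notice both shocks perceive $R$ in the first population and $\bar R$ in the second.*

When $r_L>0$, part (a) gives $\beta\in[t^*/r_U,\,t^*/r_L]$. It also shows that relevance is then equivalent to the observable condition $\Lambda(0)\ne0$.

Part (c) shows that this interval is the best possible in the worst case. Suppose the status quo is known, agents may ignore either shock, and $r_L,r_U$ are the infimum and supremum of $r$ over the perceptions allowed. Then no use of the four-cell data can guarantee an interval whose endpoints have a ratio below $r_U/r_L$. Particular data sets may permit tighter bounds.

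**Corollary 1.** *Maintain the conditions of Theorem 1(a) and (b).*

*(a) Let $g$ be a product of two positive smooth factors with nonzero derivatives, one for each shock. If every agent's perceived value of $g$ lies in $[P_L,P_U]\subset(0,\infty)$ in all four cells, then*

$$t^*P_L\le\beta\le t^*P_U.$$

*(b) Suppose agents know the status quo, and each shock is either perceived exactly or ignored. If the true rectangle $R$ has $r(R)\ne0$, then $\beta=t^*/r(R)$.*

Part (a) follows because $\iota_{jk}=1/g$ for a product. It allows agents to be wrong about the status quo. Part (b) is the case $r_L=r_U$. It gives point identification from two binary instruments, however the informed agents are selected.

### 3.2 Identification with Small, Unknown Instruments

For the rest of Section 3, $g$ is twice continuously differentiable near $0$ with $g_k(0)\neq0$ for all $k$, and each $\mathcal Z_k$ contains arbitrarily small positive values.

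The scale is *identified* in a population if every population that satisfies Assumptions 1, 2 and 4 and generates the same $q$ has the same $\beta$. A population is *regular* if every pair of positive shocks is relevant and $\mathbb E[e^{s\eta_i}]<\infty$ for all real $s$. Normal and bounded errors meet the second requirement.

**Theorem 2.** *Let Assumptions 1–4 hold. The scale is identified in every regular population if and only if $g_{jk}(0)\ne0$ for some $j\ne k$. More precisely:*

*(a) Suppose that $g_{jk}(0)\ne0$, that $\mathbb E[e^{s\eta_i}]<\infty$ for $s$ near $\iota_{jk}(0)$, and that the pair $(j,k)$ is relevant along a sequence of shock sizes tending to zero. Then the scale is identified. Roots $t_n^*$ exist for all large $n$, and any choice of them satisfies*

$$\beta=\frac{g_j(0)\,g_k(0)}{g_{jk}(0)}\,\lim_{n\to\infty}t^*_n.\tag{4}$$

*(b) Suppose that $g_{jk}(0)=0$ for all $j\ne k$. For every $\beta>0$ and $\lambda\in(0,1)$, there are two regular populations with scales $\beta$ and $\lambda\beta$ that generate the same $q$. No agent in either population overreacts to a shock.*

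*(c) If $g$ is additively separable, then for every population and every $\lambda\in(0,1)$ there is a population with scale $\lambda\beta$ that generates the same $q$.*

Part (c) explains the need for a known instrument under a linear first stage. Part (a) removes that need whenever two price components interact. The scale then delivers the remaining objects of interest.

**Corollary 2.** *Under the conditions of Theorem 2(a), the following are identified.*

*(a) The distribution of perceived returns: $\Pr(\tilde\pi_i\ge y\mid X_i=x,Z_i=z)=q(x-y/\beta,z)$.*

*(b) Take-up under a fully perceived subsidy of $y$ dollars, $q(x+y/\beta,z)$, and take-up if all agents knew the shocks, $q\big(x-[g(z)-g(0)]/\beta,\,0\big)$.*

*(c) The mean perceived price change:*

$$\mathbb E[g(A_i(z))]-g(0)=\beta\int[q(x,0)-q(x,z)]\,dx.$$

*(d) The joint distribution of $(\eta_i,\kappa_{i1},\dots,\kappa_{iK})$, if in addition $A_{ik}(z_k)=\kappa_{ik}z_k$, $g$ is infinitely differentiable near $0$, and $\mathcal Z$ contains a box $[0,h]^K$ with $h>0$.*

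Comparing the quantity in (c) with $g(z)-g(0)$ tests whether an instrument is known to agents.

The results also apply to one alternative in a multinomial choice, provided that $X_i$ and $Z_i$ affect only that alternative. The value of the best competing alternative is then part of $\eta_i$.

### 3.3 Identification under Alternative Assumptions

Theorem 2 uses a shifter with large support, a return that is linear in money, and a known status quo. Each can be exchanged for a different condition.

First, large support and the tail condition are unnecessary if attention is independent of tastes. Write $q_0(x)=q(x,0)$.

**Proposition 1.** *Consider populations that satisfy Assumptions 1, 2 and 4, in which $\eta_i$ is independent of $A_i$ and has a twice continuously differentiable distribution function. Suppose $q$ is known only for $x$ in an open interval, which contains points $x_1,x_2$ with $q_0'(x_1)q_0''(x_2)\ne q_0'(x_2)q_0''(x_1)$. If $g_{jk}(0)\ne0$ and the pair is relevant along a sequence of shocks tending to zero, then $\beta$ is identified in this class.*

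With normal errors, any two distinct points $x_1,x_2$ will do.

Second, curvature in the value of money also makes shocks interact. It does so equally for all pairs of shocks, so a third instrument removes it.

**Proposition 2.** *Suppose agents invest when $X_i-v\big(g(A_i(Z_i))\big)+\eta_i\ge0$, where $v$ is an unknown, twice continuously differentiable function with $v'>0$. Let Assumptions 1–4 hold and let the population be regular. As the shocks tend to zero, the roots for each pair $(j,k)$ converge to a limit $t_{jk}$. If two pairs have $\iota_{jk}(0)\ne\iota_{lm}(0)$, the marginal dollar value of $X_i$ is identified by*

$$\frac1{v'(g(0))}=\frac{t_{jk}-t_{lm}}{\iota_{jk}(0)-\iota_{lm}(0)}.$$

A list price, a proportional tax and a flat fee satisfy this condition.

Third, agents may be wrong about the status quo and may value $X_i$ differently, if they react proportionally to shocks.

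**Proposition 3.** *Let $g(z)=p(1+z_1)(1+z_2)$. Suppose agent $i$ perceives this as $p_i(1+\kappa_{i1}z_1)(1+\kappa_{i2}z_2)$ and has her own coefficient $\beta_i$. Let $(\eta_i,\beta_i,p_i,\kappa_i)$ be independent of $(X_i,Z_i)$, with $(\beta_i,p_i)$ in a compact subset of $(0,\infty)^2$ and $\kappa_i\ge0$ bounded. Suppose that the event $B=\{\kappa_{i1}\kappa_{i2}>0\}$ has positive probability and that $\log(\kappa_{i1}\kappa_{i2})$ is integrable on $B$. Under Assumption 3, $\mathbb E[\log(\beta_i/p_i)\mid B]$ is identified in this class.*

It is therefore enough that beliefs about the status quo be right on average, in the sense that $\mathbb E[\log p_i\mid B]=\log p$. This identifies the geometric mean of $\beta_i$ on $B$, and so the scale when it is common. Some anchor of this kind is unavoidable, because multiplying $(\eta_i,\beta_i,p_i)$ by a positive constant changes no choice.

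### 3.4 Estimation

Suppose $N$ independently sampled agents are assigned with equal probabilities to the four cells with $z_j=z_k=h$. Let $D_i=1$ if agent $i$ receives both shocks or neither, and $D_i=-1$ otherwise. Let $X_i$ be independent of $Z_i$, with known density $f$ bounded away from zero on its support, a compact interval that contains all thresholds. Then

$$\hat\Lambda(t)=\frac4N\sum_{i=1}^N\frac{D_iS_ie^{-tX_i}}{f(X_i)}$$

is unbiased for $\Lambda(t)$. Let $\hat t$ minimize $|\hat\Lambda|$ over a compact interval $I$.

**Proposition 4.** *(a) In the setting of Corollary 1(b), with $h$ fixed and $\beta r(R)\in I$,*

$$\hat t/r(R)-\beta=O_p(N^{-1/2}).$$

*(b) Let Assumptions 1, 2 and 4 hold. Suppose that $\iota_{jk}$ is nonzero and Lipschitz near $0$, that $\beta\iota_{jk}(0)$ is interior to $I$, and that $\mathbb E[A_{ij}(h)A_{ik}(h)]\ge ch^2$ for some $c>0$ and all small $h$. If $h\to0$ as $N\to\infty$, then*

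$$\hat t/\iota_{jk}(0)-\beta=O_p\big(h+N^{-1/2}h^{-2}\big).$$

Taking $h$ of order $N^{-1/6}$ in part (b) gives the rate $N^{-1/6}$. I do not claim that this rate is optimal.

## 4. Examples

I compare methods using population values. Let $g(z)=10(1+z_1)(1+z_2)$ and $\beta=1$. Let $A_{ik}(z_k)=\kappa_iz_k$ for both shocks, with $\eta_i$ normal and independent of $\kappa_i$. I consider three populations:

1. Everyone is informed, so $\kappa_i=1$.
2. Thirty percent of agents have $\kappa_i=1$ and the rest have $\kappa_i=0$.
3. Half have $\kappa_i=0.2$ and half have $\kappa_i=0.6$.

Set $z_1=z_2=0.1$. Let $d_1$, $d_2$ and $d_{12}$ be the two main effects and the interaction effect of the shocks on the mean threshold.

A researcher who treats the first shock as known divides the true price change by $d_1$ and obtains $1/\mathbb E[\kappa_i]$. A researcher who uses the price formula but assumes that all agents are equally attentive computes $10d_{12}/(d_1d_2)$, which equals $\mathbb E[\kappa_i^2]/\mathbb E[\kappa_i]^2$.

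In Populations 1 and 2, the root is the nonzero solution of $1-2e^{-t}+e^{-2.1t}=0$, so $t^*\approx0.0908$. In Population 3 it is the nonzero solution of

$$2-2e^{-0.2t}+e^{-0.404t}-2e^{-0.6t}+e^{-1.236t}=0,$$

so $t^*\approx0.0947$.

**Table 1: Population values of the recovered scale**

| Method | Target | Population 1 | Population 2 | Population 3 |
|---|---|---|---|---|
| Instrument treated as known | 1 | 1 | 3.33 | 2.50 |
| Equal attention assumed | 1 | 1 | 3.33 | 1.25 |
| Bounds, Corollary 1(a) | 1 | [0.91, 1.10] | [0.91, 1.10] | [0.95, 1.15] |
| Small-shock limit, Theorem 2 | 1 | 1 | 1 | 1 |

*Notes:* The bounds use $P_L=10$ and $P_U=12.1$, the lowest and highest true values of $g$ in the design.

The second row shows why mean responses are not enough. Agents who attend to one shock also attend to the other, and this dependence is confounded with the scale. The root avoids the problem because the cancellation occurs agent by agent.

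## 5. Conclusions

Knowledge of a price formula can take the place of knowledge of price variation, and it does so in all regular populations exactly when two shocks interact in the formula at the status quo. Two poorly publicized policies can then reveal the dollar distribution of perceived returns and the effect of a well-publicized subsidy.

The approach has costs. Agents must combine their perceptions according to the true formula, and a shock to one component must not change their perception of another. These restrictions have testable implications when there are three or more instruments. Every interacting pair must give the same scale in (4), and every pair that enters $g$ additively must have $\Lambda(0)=0$. Interactions are also harder to measure than main effects, so large shocks combined with Theorem 1 may be more useful in practice than small shocks combined with Theorem 2.

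## References

Abaluck, J., and A. Adams-Prassl (2021): "What Do Consumers Consider Before They Choose? Identification from Asymmetric Demand Responses," *Quarterly Journal of Economics*, 136, 1611–1663.

Abaluck, J., and G. Compiani (2020): "A Method to Estimate Discrete Choice Models That Is Robust to Consumer Search," NBER Working Paper 26849.

Anderson, N. H. (1981): *Foundations of Information Integration Theory*, Academic Press.

Beran, R., and P. W. Millar (1994): "Minimum Distance Estimation in Random Coefficient Regression Models," *Annals of Statistics*, 22, 1976–1992.

Chetty, R., A. Looney, and K. Kroft (2009): "Salience and Taxation: Theory and Evidence," *American Economic Review*, 99, 1145–1177.

Dickstein, M. J., and E. Morales (2018): "What Do Exporters Know?" *Quarterly Journal of Economics*, 133, 1753–1801.

Gabaix, X. (2014): "A Sparsity-Based Model of Bounded Rationality," *Quarterly Journal of Economics*, 129, 1661–1710.

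Gualdani, C., and S. Sinha (2020): "Identification and Inference in Discrete Choice Models with Imperfect Information," arXiv:1911.04529.

Harris, C. (2021): "Identifying and Estimating Perceived Returns to Binary Investments," arXiv:2101.10941.

Krantz, D. H., R. D. Luce, P. Suppes, and A. Tversky (1971): *Foundations of Measurement*, Vol. I, Academic Press.

Lewbel, A. (2000): "Semiparametric Qualitative Response Model Estimation with Unknown Heteroscedasticity or Instrumental Variables," *Journal of Econometrics*, 97, 145–177.

Lu, T., and Z. Wang (2026): "Bounded Attention and Attenuated Elasticities," arXiv:2607.19929.

Morrison, W., and D. Taubinsky (2019): "Rules of Thumb and Attention Elasticities: Evidence from Under- and Overreaction to Taxes," NBER Working Paper 26180.

Reynaert, M., W. Xu, and H. Zhao (2025): "Estimating Choice Models with Unobserved Expectations over Attributes," TSE Working Paper 1571.

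Taubinsky, D., and A. Rees-Jones (2018): "Attention Variation and Welfare: Theory and Evidence from a Tax Salience Experiment," *Review of Economic Studies*, 85, 2462–2496.

Townsend, J. T., and G. Nozawa (1995): "Spatio-temporal Properties of Elementary Perception: An Investigation of Parallel, Serial, and Coactive Theories," *Journal of Mathematical Psychology*, 39, 321–359.

## Appendix A: Proof of Theorem 1

Let $\sigma=1$ if $g$ is monotone in the same direction in arguments $j$ and $k$, and $\sigma=-1$ otherwise. For a rectangle $R$, define

$$J_R(y)=\mathbf 1\{y\ge y_{11}\}-\mathbf 1\{y\ge y_{10}\}-\mathbf 1\{y\ge y_{01}\}+\mathbf 1\{y\ge y_{00}\},$$

$$H_R(s)=\int e^{-sy}J_R(y)\,dy.$$

The function $J_R$ vanishes outside the range of $g$, and it is identically zero if $R$ has zero area. Direct integration gives

$$sH_R(s)=e^{-sy_{11}}-e^{-sy_{10}}-e^{-sy_{01}}+e^{-sy_{00}}.\tag{A.1}$$

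**Lemma 1.** *Let $R$ have positive area.*

*(a) $H_R$ has exactly one real zero, which is $r(R)$. There is a Lipschitz function $w_R$, positive strictly between the smallest and largest corner values and zero elsewhere, such that $J_R=\sigma(w_R'-r(R)w_R)$ almost everywhere and*

$$H_R(s)=\sigma\big(s-r(R)\big)\int e^{-sy}w_R(y)\,dy.\tag{A.2}$$

*(b) $r(R)$ is continuous in the corners of $R$.*

*(c) If $g$ is twice continuously differentiable with $g_jg_k\ne0$ on $R$, then*

$$H_R(s)=\iint_R e^{-sg}\,g_jg_k\,(s-\iota_{jk}),\tag{A.3}$$

*and $\min_R\iota_{jk}\le r(R)\le\max_R\iota_{jk}$.*

**Proof:** By strict monotonicity, the ordered corner values satisfy $y_0<y_1\le y_2<y_3$, with $y_0$ and $y_3$ at opposite corners. So $\sigma J_R$ equals $1$ on $[y_0,y_1)$, equals $-1$ on $[y_2,y_3)$, and is zero elsewhere. It follows that $\sigma H_R(s)$ is positive for large positive $s$ and negative for large negative $s$. Let $r$ be a zero, and put

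$$w_R(y)=e^{ry}\int_{-\infty}^{y}e^{-r\xi}\,\sigma J_R(\xi)\,d\xi.$$

The integral starts at zero, rises strictly on $[y_0,y_1]$, is constant on $[y_1,y_2]$, and falls strictly on $[y_2,y_3]$ to $\sigma H_R(r)=0$. Thus $w_R$ is positive on $(y_0,y_3)$ and zero elsewhere.

Differentiation gives $w_R'-rw_R=\sigma J_R$, and integration by parts gives (A.2). Hence $r$ is the only zero of $H_R$. By (A.1), it agrees with the definition in (3). This proves (a).

The function $H_R(s)$ is continuous in $R$ and changes sign strictly at its only zero. This proves (b).

For $s\ne0$, the right side of (A.1) is the integral over $R$ of

$$\partial_j\partial_ke^{-sg}=se^{-sg}g_jg_k(s-\iota_{jk}).$$

This gives (A.3), which extends to $s=0$ by continuity. If $s$ lies outside the range of $\iota_{jk}$ on $R$, the integrand has one strict sign, so $H_R(s)\neq0$. ∎

**Proof of Theorem 1(a) and (b):** An agent invests when $\beta x+\eta_i\ge g(A_i(z))$. By Assumption 1,

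$$\Delta q(x)=\mathbb E\big[J_{R_i}(\beta x+\eta_i)\big].$$

Because $g$ is bounded, $\beta s\in\mathcal T$ if and only if $\mathbb E[e^{s\eta_i}]<\infty$. For such $s$, Fubini's theorem applies, since $|J_{R_i}|\le1$ and $J_{R_i}$ vanishes outside a fixed bounded interval. The substitution $y=\beta x+\eta_i$ gives

$$\Lambda(\beta s)=\beta^{-1}\,\mathbb E\big[e^{s\eta_i}H_{R_i}(s)\big].\tag{A.4}$$

By (A.2), $\sigma H_{R_i}(s)$ has the sign of $s-r(R_i)$ for agents who notice both shocks. It is zero for all other agents. Relevance therefore implies that $\sigma\Lambda(\beta s)>0$ for $s>r_U$ and $\sigma\Lambda(\beta s)<0$ for $s<r_L$. This proves (a).

On $[r_L,r_U]$ we have $e^{s\eta_i}\le e^{r_L\eta_i}+e^{r_U\eta_i}$. Under the condition in (b), (A.4) is therefore finite and continuous on that interval. Since $\sigma\Lambda(\beta r_L)\le0\le\sigma\Lambda(\beta r_U)$, a root exists. ∎

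**Proof of Theorem 1(c):** Write $R=[0,a_j]\times[0,a_k]$ and $t=\beta r(R)=\bar\beta r(\bar R)$. The first population has four types, who perceive the pair of shocks as $(0,0)$, $(a_j,0)$, $(0,a_k)$ and $(a_j,a_k)$. Let $m_0,m_j,m_k,m$ be the densities of the baseline threshold $T_i(0)$ among these types, each scaled by the share of its type. Choosing these functions determines the population, since $\eta_i=g(0)-\beta T_i(0)$. Bars denote the corresponding objects in the second population.

Let $\chi_j$ be the indicator of the interval between $0$ and $[g(a_j,0)-g(0)]/\beta$, and define $\chi_k$ likewise. Put

$$\omega(x)=\beta^{-1}w_R\big(\beta x+g(0)\big).$$

With $*$ denoting convolution, the choice probabilities in the four cells are determined as follows.

- The distribution function $q(\cdot,0)$ has density $m_0+m_j+m_k+m$.
- Shock $j$ alone changes $q$ by $\pm(m+m_j)*\chi_j$, with a sign that depends only on the direction in which $g$ is monotone. The same holds for $k$.
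- By Lemma 1(a), $\Delta q=\sigma\big[(m*\omega)'-t\,(m*\omega)\big]$.

Let $c_j=\chi_j*\bar\chi_j$ and $c_k=\chi_k*\bar\chi_k$, and choose

$$
\begin{aligned}
m&=\bar\omega*c_j*c_k, &\bar m&=\omega*c_j*c_k,\\
m_j&=\omega*\bar\chi_j*\bar\chi_j*c_k, &\bar m_j&=\bar\omega*\chi_j*\chi_j*c_k,\\
m_k&=\omega*\bar\chi_k*\bar\chi_k*c_j, &\bar m_k&=\bar\omega*\chi_k*\chi_k*c_j,\\
m_0&=\bar m+\bar m_j+\bar m_k, &\bar m_0&=m+m_j+m_k.
\end{aligned}
$$

All eight functions are nonnegative and have positive, finite mass. The two columns have the same sum, so the baseline distributions agree. The main effects agree because $m_j*\chi_j=\bar m*\bar\chi_j$ and $m*\chi_j=\bar m_j*\bar\chi_j$, and likewise for $k$. The interactions agree because $m*\omega=\bar m*\bar\omega$ and $t$ is common.

Dividing all eight functions by the common total mass gives the two populations. Their baseline thresholds lie in $[-5M,5M]$, where $M=(\max g-\min g)/\min(\beta,\bar\beta)$. So $\eta_i$ has a bound that does not depend on $R$ or $\bar R$. ∎

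## Appendix B: Proofs of Theorem 2 and Corollary 2

**Proof of Theorem 2(a):** Let $(z_j^n,z_k^n)$ be the sequence of shocks. By Assumptions 2 and 4, every $R_i$ lies in $[0,Cz_j^n]\times[0,Cz_k^n]$, with the other coordinates at zero. For large $n$, Lemma 1(c) lets us take $r_L^n$ and $r_U^n$ to be the extremes of $\iota_{jk}$ on this set. Both converge to $\iota_{jk}(0)\ne0$.

Theorem 1(b) gives roots for large $n$, and Theorem 1(a) gives $t_n^*\to\beta\iota_{jk}(0)$. This is (4). For large $n$, Theorem 1(a) also shows that zero is not a root, so $\Delta q\not\equiv0$.

Now take any population with scale $\bar\beta$ that satisfies Assumptions 1, 2 and 4 and generates the same $q$. It has the same $\mathcal T$ and the same roots. The pair is relevant in it for large $n$, since otherwise $\Delta q$ would vanish. Theorem 1(a), applied with that population's own constant $C$, gives $t_n^*\to\bar\beta\iota_{jk}(0)$. Hence $\bar\beta=\beta$. ∎

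**Proof of Theorem 2(b):** Fix a pair $(j,k)$, and let $Q_h$ be the square $[0,h]^2$ in these coordinates. By Lemma 1, $r(Q_h)$ is continuous for small $h>0$ and tends to $\iota_{jk}(0)=0$ as $h\to0$. So for each small $h$ there is an $h'\in(0,h]$ with

$$r(Q_{h'})=\lambda r(Q_h).$$

If $r(Q_h)=0$, take $h'=h$. Otherwise $h'$ exists by the intermediate value theorem.

Apply Theorem 1(c) to $(\beta,Q_{h'})$ and $(\lambda\beta,Q_h)$, and extend the resulting populations to all of $\mathcal Z$ as follows. A type that notices shock $j$ has $A_{ij}(z_j)=h'\mathbf 1\{z_j\ge h\}$ in the first population and $A_{ij}(z_j)=h\mathbf 1\{z_j\ge h\}$ in the second. Shock $k$ is treated in the same way, and all other perceptions are zero. No agent overreacts.

At any $z$, both populations behave as in the cell indexed by $(\mathbf 1\{z_j\ge h\},\mathbf 1\{z_k\ge h\})$. They therefore generate the same $q$ on all of $\mathcal Z$.

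Repeat this construction for every pair and for a sequence $h_n\downarrow0$. Mix the populations with scale $\beta$ using positive weights that sum to one, and mix those with scale $\lambda\beta$ using the same weights. The two mixtures generate the same $q$. In each, $\eta_i$ is bounded and every pair of positive shocks is relevant, so both are regular. ∎

**Proof of Theorem 2(c):** Write $g(z)=g(0)+\sum_k\phi_k(z_k)$ with $\phi_k(0)=0$. Each $\phi_k$ is continuous and strictly monotone. So there is a unique $\bar A_{ik}(z_k)\in[0,A_{ik}(z_k)]$ with

$$\phi_k\big(\bar A_{ik}(z_k)\big)=\lambda\phi_k\big(A_{ik}(z_k)\big).$$

Set $\bar\eta_i=g(0)+\lambda(\eta_i-g(0))$. With scale $\lambda\beta$, every perceived return is multiplied by $\lambda$ and no choice changes. ∎

The equivalence stated at the start of Theorem 2 follows from parts (a) and (b).

**Proof of Corollary 2:** Parts (a) and (b) follow from (1) and $A_i(0)=0$. Part (c) follows by taking expectations in

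$$\int\big[\mathbf 1\{T_i(0)\le x\}-\mathbf 1\{T_i(z)\le x\}\big]\,dx=T_i(z)-T_i(0),$$

where the right side is bounded.

For (d), knowledge of $\beta$ gives the characteristic function of $-\beta T_i(z)$,

$$\psi(\tau,z)=\mathbb E\exp\big\{\mathrm i\tau[\eta_i-g(\kappa_{i1}z_1,\dots,\kappa_{iK}z_K)]\big\}.$$

Since $\kappa_i$ is bounded, we may differentiate under the expectation. For each multi-index $\gamma$,

$$\partial_z^\gamma\psi(\tau,0)=e^{-\mathrm i\tau g(0)}\,P_\gamma(\tau)\,\mathbb E\big[\kappa_i^\gamma e^{\mathrm i\tau\eta_i}\big],$$

where $P_\gamma$ is a known polynomial with leading coefficient $\prod_k(-\mathrm ig_k(0))^{\gamma_k}\ne0$.

The last expectation is thus known at all but finitely many $\tau$, and at every $\tau$ by continuity. Summing the exponential series in the bounded vector $\kappa_i$ gives the joint characteristic function of $(\eta_i,\kappa_i)$. ∎

## Appendix C: Proofs of Propositions 1–4

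**Proof of Proposition 1:** Let $F$ be the distribution function of $-\eta_i$. Independence gives $q(x,z)=\mathbb E[F(\beta x-g(A_i(z)))]$, so for small shocks

$$\Delta q(x)=\mathbb E\iint_{R_i}\big[g_jg_kF''(\beta x-g)-g_{jk}F'(\beta x-g)\big].$$

Let $V_n>0$ be the expected area of $R_i$ at the $n$th pair of shocks. The rectangles shrink to the origin uniformly, so

$$\frac{\Delta q(x)}{V_n}\to\frac{g_j(0)g_k(0)}{\beta^2}\Big[q_0''(x)-\beta\iota_{jk}(0)\,q_0'(x)\Big].$$

By the rank condition, the two equations

$$\Delta q(x_\ell)=b_nq_0''(x_\ell)-c_nq_0'(x_\ell),\qquad \ell=1,2,$$

have a unique solution $(b_n,c_n)$, which depends only on the data. The limit above shows that $b_n\ne0$ for large $n$ and that $c_n/b_n\to\beta\iota_{jk}(0)$.

Any other population in the class with the same data has $\Delta q\not\equiv0$ for large $n$. The pair is then relevant in that population, and the same formula gives its scale. ∎

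**Proof of Proposition 2:** Apply Theorem 1 with formula $v\circ g$ and scale one. We have

$$\frac{(v\circ g)_{jk}}{(v\circ g)_j\,(v\circ g)_k}=\frac{v''(g)}{v'(g)^2}+\frac{\iota_{jk}}{v'(g)}.$$

As in the proof of Theorem 2(a), roots exist for small shocks and converge to the value of this expression at the origin. The first term is the same for all pairs, so subtraction gives the stated formula.

Regularity gives $\mathcal T=\mathbb R$, and Theorem 1(a) confines the roots to a bounded interval. Hence $\Delta q\not\equiv0$. Any other population and function $v$ that generate the same data therefore make the pairs relevant, and they satisfy the same formula. ∎

**Proof of Proposition 3:** The threshold is

$$T_i(z)=b_0+b_1z_1+b_2z_2+b_{12}z_1z_2,$$

where $b_0=(p_i-\eta_i)/\beta_i$ and

$$(b_1,b_2,b_{12})=\frac{p_i}{\beta_i}\,(\kappa_{i1},\,\kappa_{i2},\,\kappa_{i1}\kappa_{i2}).$$

I use the analytic continuation argument familiar from random coefficient models (Beran and Millar, 1994). The three slopes are bounded, so for each real $\tau$ the function $\mathbb E[e^{\mathrm i\tau T_i(z)}]$ is entire in $(z_1,z_2)$. Each $\mathcal Z_k$ accumulates at zero. The identity theorem, applied to one variable at a time, therefore determines the distribution of $T_i(z)$ for all $z\in\mathbb R^2$.

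As $z_1\to\infty$, $T_i(z)/z_1\to b_1+b_{12}z_2$. This gives the characteristic function of $(b_1,b_{12})$ at all points $(\tau,\tau z_2)$. These points are dense, so the distribution of $(b_1,b_{12})$ is identified. The same holds for $(b_2,b_{12})$.

Finally, $B=\{b_{12}>0\}$, and on this event

$$\log(\beta_i/p_i)=\log b_{12}-\log b_1-\log b_2.$$

Each term on the right is integrable on $B$ and has an identified conditional mean. ∎

**Proof of Proposition 4:** The summands of $\hat\Lambda$ and their derivatives in $t$ are bounded on $I$, uniformly in $h$. So $\hat\Lambda-\Lambda$ and its derivative have $L^2$ norm $O(N^{-1/2})$, uniformly over $t\in I$. Bounding the supremum of a function by its absolute value at an endpoint plus the integral of its absolute derivative gives

$$\sup_I|\hat\Lambda-\Lambda|=O_p(N^{-1/2}).$$

The interval $I$ contains a root in part (a), and it does so for small $h$ in part (b). Because $\hat t$ minimizes $|\hat\Lambda|$,

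$$|\Lambda(\hat t)|\le2\sup_I|\hat\Lambda-\Lambda|=O_p(N^{-1/2}).$$

In part (a), equations (A.2) and (A.4) give $|\Lambda(t)|\ge c_1|t-\beta r(R)|$ on $I$, for some $c_1>0$. The claim follows.

In part (b), there is a constant $L$ with $|\iota_{jk}-\iota_{jk}(0)|\le Lh$ on every $R_i$. The thresholds are bounded, so $\eta_i$ is bounded. Equations (A.3) and (A.4), together with the lower bound on the expected area of $R_i$, then give

$$|\Lambda(t)|\ge c_2h^2\big(|t/\beta-\iota_{jk}(0)|-Lh\big),\qquad t\in I,$$

for some $c_2>0$ that does not depend on $h$. Setting $t=\hat t$ and rearranging proves the claim. ∎
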